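\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\TC}{\mathsf T}
\newcommand{\dm}{d_{\max}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{On Quantization of Finite-Alphabet Hidden Markov Sources: The Rate-Integrated Distortion Gap Has Order $(\ln n)/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how fast the least average distortion $D_n(R)$ of a fixed-rate quantizer of block length $n$ approaches the distortion-rate function $D(R)$ when the source has memory. Consider any finite-alphabet hidden Markov source driven by an irreducible aperiodic finite chain, and any finite single-letter distortion measure for which $D$ is not constant. We prove that the area between the two curves has exact order $(\ln n)/n$. No formula for $D$ and no regularity of the optimal test channel is needed. It follows that $D_n(R)-D(R)=O((\ln n)^{2+\epsilon}/n)$ at almost every rate, for every $\epsilon>0$. The lower bound is pointwise and has the memoryless value $(1-o(1))|D'(R)|(\ln n)/(2n)$, where $D'$ is the left derivative. It holds whenever $D(R)$ is above its minimum and $D$ is not affine on $[0,R]$, for every finite-alphabet stationary ergodic source with finite mutual information between past and future. Both bounds cover the binary symmetric Markov source beyond Gray's critical distortion. We do not show that their constants agree.
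\end{abstract}

\section{Introduction}
Let $D_n(R)$ be the least average distortion of a quantizer with block length $n$ and at most $e^{nR}$ codewords. For a stationary ergodic source it converges to the distortion-rate function $D(R)$~\cite{Berger}. Gong and Wang~\cite{GW} bounded the gap for memoryless sources. They expressed it as a residue in the optimality conditions of the rate-distortion problem, and asked for a single curve approximating $D_n(R)$. For finite-alphabet memoryless sources that satisfy regularity conditions, Zhang, Yang and Wei~\cite{ZYW}, following Pilc~\cite{Pilc}, had found the first correction:
\begin{equation}\label{eq:zyw}
D_n(R)=D(R)+(1+o(1))\,|D'(R)|\,\frac{\ln n}{2n}.
\end{equation}
Abstract alphabets are considered in~\cite{YZ}, and variable-length codes for memoryless sources in~\cite{Fan}.

These proofs use the product form of the optimal test channel, which is lost when the source has memory. Even for the binary symmetric Markov source, $D(R)$ is known in closed form only below a critical distortion~\cite{Gray}. For variable-length codes and Markov sources, the bounds in~\cite{WZ,LE} together give a gap of $O((\ln n)/n)$. A fixed-rate code must also absorb the fluctuation of the description length. Reserving a rate margin for it costs $O(\sqrt{(\ln n)/n})$, the order obtained for correlated Gaussian sources in~\cite{Wyner}. The dispersion results in~\cite{KV,TK,Kr} concern the probability of excess distortion and do not determine the average distortion at order $(\ln n)/n$. We know of no published result that gives the order of the fixed-rate gap for general Markov sources.

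In this paper we determine that order, after integration over the rate, for finite-alphabet hidden Markov sources with an irreducible aperiodic hidden chain. Unless $D$ is constant,
\[
\int_0^\infty\big(D_n(R)-D(R)\big)\,dR=\Theta\Big(\frac{\ln n}{n}\Big).
\]
We also prove the lower bound in (\ref{eq:zyw}), with the same constant, at each rate past any initial straight segment of $D$. This part needs only a finite-alphabet stationary ergodic source with finite past--future information. Our upper bound has a larger constant and controls almost every rate, not every rate.

For the lower bound, we show that near-optimality forces the information density to have entropy $\frac12\ln n$, to first order. The role of this entropy is known in the memoryless case~\cite{SW,Fan}. We accumulate it over many scales, using an entropy power inequality for dependent variables~\cite{AC}, the Littlewood--Offord bound~\cite{Erdos}, and entropies between two resolutions as in~\cite{Hochman}. For the upper bound, we write the area as a quadratic functional of the Lagrangian and show that each doubling of the block length adds a bounded normalized error. A prescribed rate is then reached by splicing two reproduction words, an intermediate-value argument of the kind used for balanced codes~\cite{Knuth}.

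Section~\ref{sec:problem} states the problem and the results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:binary} treats the binary symmetric Markov source, and Section~\ref{sec:end} concludes. The appendices contain some standard inequalities and one longer proof.

\section{Background and Problem Statement}\label{sec:problem}
Let $\X$ and $\Y$ be finite alphabets and let $d:\X\times\Y\to[0,\infty)$. Subtracting $\min_y d(x,y)$ from $d(x,\cdot)$ shifts all distortions by the same amount, so we assume that this minimum is zero. Put $\dm=\max d$ and $\ell=\ln|\Y|$. For blocks, $d(x,y)=\sum_i d(x_i,y_i)$ is the total distortion. Information is measured in nats.

We consider two classes of stationary sources $(X_t)$.
\begin{itemize}
\item[(A)] The source is ergodic and $I_0=\sup_n I(X_1^n;X_{n+1}^{2n})$ is finite.
\item[(B)] There is a stationary irreducible aperiodic finite Markov chain $(Z_t)$ such that, given this chain, the $X_t$ are independent and the law of $X_t$ depends only on $Z_t$.
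\end{itemize}
Under (B), let $\psi=1/\min_z\Pb(Z_0=z)$. Conditioning on one state multiplies a probability by at most $\psi$. Hence adjacent source blocks satisfy
\begin{equation}\label{eq:psi}
p(x,x')\le\psi\,p(x)p(x'),
\end{equation}and (B) implies (A) with $I_0\le\ln\psi$.

For $R>0$ define
\[
D_n(R)=\min_{\mathcal C\subseteq\Y^n,\ |\mathcal C|\le e^{nR}}\frac1n\,\E\min_{y\in\mathcal C}d(X_1^n,y),\qquad
D(R)=\lim_{n\to\infty}\ \min_{I(X_1^n;Y_1^n)\le nR}\frac1n\,\E\,d(X_1^n,Y_1^n),
\]
and set $D(0)=D(0+)$. The function $D$ is convex, $D_n\ge D$, and both vanish for $R\ge\ell$. Let $R_1$ be the smallest zero of $D$. Let $R_0\in[0,R_1]$ be the largest number such that $D$ is affine on $[0,R_0]$.

For $\lambda\ge0$ consider the Lagrangian
\[
F_n(\lambda)=\min\big\{I(X_1^n;Y_1^n)+\lambda\,\E\,d(X_1^n,Y_1^n)\big\}.
\]
Product channels and the chain rule give $F_m+F_n-I_0\le F_{m+n}\le F_m+F_n$. Thus, as in~\cite{WZ},
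\begin{equation}\label{eq:F}
nF\le F_n\le nF+I_0,\qquad F(\lambda)=\min_{R\ge0}\{R+\lambda D(R)\}.
\end{equation}
The function $F$ is concave, with $F(0)=0$ and $0\le F'\le\dm$.

For a measure $Q$ on $\Y^n$ write $\Phi[Q](\lambda,x)=-\ln\sum_yQ(y)e^{-\lambda d(x,y)}$. Let $q_{n,\lambda}$ be the output distribution of a minimizer for $F_n(\lambda)$, and put $\Phi_{n,\lambda}(x)=\Phi[q_{n,\lambda}](\lambda,x)$. The optimality conditions~\cite{Berger,Csiszar}, applied to whole blocks, are
\begin{equation}\label{eq:kkt}
\E\,\Phi_{n,\lambda}(X_1^n)=F_n(\lambda),\qquad
\E\,e^{\Phi_{n,\lambda}(X_1^n)-\lambda d(X_1^n,y)}\le1\quad\text{for all }y\in\Y^n.
\end{equation}
Consequently, every $Q$ of total mass at most one satisfies
\begin{equation}\label{eq:kkt2}
\E\,e^{\Phi_{n,\lambda}(X_1^n)-\Phi[Q](\lambda,X_1^n)}\le1.
\end{equation}

Our main results are the following.

\begin{theorem}\label{thm:lower}
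Assume (A), let $R_0<R<R_1$, and let $D'(R)$ be the left derivative. Then
\[
\liminf_{n\to\infty}\frac{n}{\ln n}\big(D_n(R)-D(R)\big)\ge\frac{|D'(R)|}{2}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume (B). There is a constant $C$, depending only on the source and on $d$, such that for all $n\ge2$,
\[
\mathcal A_n:=\int_0^\infty\big(D_n(R)-D(R)\big)\,dR\le C\,\frac{\ln n}{n}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Assume (B), and that $D$ is not identically zero. Then
\[
0<\frac{D(R_0)}2\le\liminf_{n\to\infty}\frac{n\mathcal A_n}{\ln n}\le\limsup_{n\to\infty}\frac{n\mathcal A_n}{\ln n}<\infty.
\]
Moreover, for Lebesgue-almost every $R>0$, the lower limit in Theorem~\ref{thm:lower} is finite and $D_n(R)-D(R)=O((\ln n)^{2+\epsilon}/n)$ for every $\epsilon>0$.
\end{corollary}

We use $\TC(\xi_1,\dots,\xi_N\mid\G)$ for total correlation, that is, the mean divergence of the conditional joint law from the product of its marginals. The facts (F1)--(F5) quoted below are collected in Section~\ref{sec:facts}.

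\section{A Lower Bound on Quantization Distortion}\label{sec:lower}
Throughout this section we assume (A) and fix $\lambda>0$. Constants $C$ depend only on the source, $d$ and $\lambda$.

\subsection{The Residue of a Description}
A \emph{description} on an interval $A$ of integers is a finite-valued random variable $U$, jointly distributed with $X_A$, together with a reproduction $Y_A$ that is a function of $U$. For an interval $W\subseteq A$ define the residue
\[
\Delta(W)=I(X_W;U)+\lambda\,\E\,d(X_W,Y_W)-|W|F(\lambda).
\]
It is nonnegative by (\ref{eq:F}). For memoryless sources it is closely related to the residue in~\cite{GW}. For any set $B\subseteq A$ let
\[
\iota_B=\ln\frac{P(X_B\mid U)}{P(X_B)}.
\]
A small residue limits the dependence that $U$ can create in the source.

\begin{theorem}\label{thm:cut}
If $A$ is partitioned into intervals $W_1,\dots,W_k$, then
\begin{equation}\label{eq:cut}
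\sum_i\Delta(W_i)+\TC(X_{W_1},\dots,X_{W_k}\mid U)\le\Delta(A)+(k-1)I_0.
\end{equation}
For every interval $W\subseteq A$ and every $B\subseteq A\setminus W$, both $\Delta(W)$ and $I(X_W;X_B\mid U)$ are at most $\Delta(A)+2I_0$, and
\begin{equation}\label{eq:add}
\E|\iota_{W\cup B}-\iota_W-\iota_B|\le\Delta(A)+4I_0+4.
\end{equation}
\end{theorem}

\begin{proof}
The left side of (\ref{eq:cut}) equals $\Delta(A)+\TC(X_{W_1},\dots,X_{W_k})$. The last term is a sum of $k-1$ mutual informations between adjacent intervals, each at most $I_0$. Apply this to $W$ and the intervals on its two sides. This gives the next two bounds, and also $I(X_W;X_B)\le2I_0$. The variable in (\ref{eq:add}) is the difference of the information densities of $I(X_W;X_B\mid U)$ and $I(X_W;X_B)$. Apply (F1) to each.
\end{proof}

Call a description \emph{efficient} if every subinterval has residue at most $3I_0+1$. Restrictions of efficient descriptions are efficient.

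A small residue also makes a local change of the source hard to locate. Let $W_1,\dots,W_N\subseteq A$ be disjoint intervals of length $w$. Choose $\tau$ uniformly from $\{1,\dots,N\}$, independently of $(X_A,U)$. Obtain $X'_A$ by redrawing $X_{W_\tau}$ from its conditional law given $X_{A\setminus W_\tau}$, without reference to $U$.

\begin{theorem}\label{thm:redraw}
Let $\mathcal F_1,\dots,\mathcal F_N$ be sets of pairs $(x,u)$, and suppose that $N^{-1}\sum_i\Pb((X'_A,U)\in\mathcal F_i)\le\alpha$, where $0<\alpha<1$. Then
\[
\Pb\big((X'_A,U)\in\mathcal F_\tau\big)\le\frac{\Delta(A)+\lambda\dm w+\ln2}{\ln(1/\alpha)}.
\]
\end{theorem}

\begin{proof}
The block $X'_A$ has the source law and is independent of $\tau$. The description $(X'_A,U)$ has nonnegative residue, and its distortion exceeds the original one by at most $\dm w$. By data processing,
\begin{align*}
I(\tau;X'_A,U)&=I(\tau,X'_A;U)-I(X'_A;U)\\
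&\le I(X_A;U)-I(X'_A;U)\le\Delta(A)+\lambda\dm w.
\end{align*}
Let $\beta$ be the probability in the theorem. If $\tau$ is replaced by an independent copy, that probability is at most $\alpha$. A second application of data processing gives $I(\tau;X'_A,U)\ge\beta\ln(1/\alpha)-\ln2$.
\end{proof}

\subsection{Conditional Independence at Most Scales}
Consider an efficient description on an interval of length $k^J$, where $k=2N$. Partition it into consecutive \emph{cells} of length $k^j$ at each level $0\le j\le J$. A cell $V$ of level $j\ge1$ has $k$ children.

Take either its odd or its even children, and choose one interval $W_i$ inside each, for $1\le i\le N$. Put
\begin{equation}\label{eq:windows}
\begin{gathered}
B=V\setminus\textstyle\bigcup_iW_i,\qquad \G=(X_B,U),\qquad
\mu_i=P_{X_{W_i}\mid\G},\qquad \pi_i=P_{X_{W_i}\mid X_B},\\
s_i=\ln(\mu_i/\pi_i),\qquad S_i=s_i(X_{W_i}),\qquad \Sigma=\textstyle\sum_iS_i.
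\end{gathered}
\end{equation}
Since $S_i=\iota_{W_i\cup B}-\iota_B$, (\ref{eq:add}) gives
\begin{equation}\label{eq:Si}
\E|S_i-\iota_{W_i}|\le C.
\end{equation}

\begin{theorem}\label{thm:decouple}
There are numbers $\eta(V)\ge0$, with averages $\bar\eta_j$ over the cells of level $j$, such that $\sum_{j=1}^J\bar\eta_j\le Ck$ and, for every choice in (\ref{eq:windows}),
\begin{align}
\TC(X_{W_1},\dots,X_{W_N}\mid\G)+\TC(X_{W_1},\dots,X_{W_N}\mid X_B)&\le\eta(V),\label{eq:tc}\\
\E|\iota_V-\iota_B-\Sigma|&\le\eta(V)+4.\label{eq:Sigma}
\end{align}
\end{theorem}

\begin{proof}
For $s<t$ let $c(s,t)=I(X_s;X_t\mid X_{s+1}^{t-1},U)+I(X_s;X_t\mid X_{s+1}^{t-1})$. By the chain rule, the sum of $c(s,t)$ over the pairs separated by a given cut is the conditional plus the unconditional mutual information across that cut. This is at most $C$ by Theorem~\ref{thm:cut}. Summing over cuts gives $\sum_{s<t}(t-s)c(s,t)\le Ck^J$.

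For $V$ of level $j$, let $\eta(V)$ be the sum of $c(s,t)$ over $s,t\in V$ with $t-s>k^{j-1}$. Then
\[
\sum_j\bar\eta_j\le\sum_{s<t}c(s,t)\sum_{j:\,k^{j-1}<t-s}k^{j-J}
\le\frac{2k}{k^J}\sum_{s<t}(t-s)c(s,t)\le Ck.
\]
The part of $\eta(V)$ that involves $U$ is the divergence of $P_{X_V\mid U}$ from its Markov approximation of order $k^{j-1}$. Under that approximation the $X_{W_i}$ are independent given $\G$, because a whole child lies between any two of them. The divergence conditional on $X_B$ is at most the full divergence. Total correlation is the least divergence from a product law. The same argument applies without $U$, which proves (\ref{eq:tc}).

Finally, $\iota_V-\iota_B-\Sigma$ is the difference of the two log-likelihood ratios whose means appear in (\ref{eq:tc}). Hence (F1) gives (\ref{eq:Sigma}).
\end{proof}

\subsection{Entropy of the Information Density}
We now assume that rate zero is not optimal at this slope:
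\begin{equation}\label{eq:active}
F(\lambda)<\lambda D(0).
\end{equation}
Write $u(W)=H(\fl{\iota_W}\mid U)$. The next theorem says that the last base-$r$ digit of $\fl{\iota_W}$ has nearly full entropy, given the other digits. It is proved in Section~\ref{sec:digits}.

\begin{theorem}\label{thm:digits}
Assume (\ref{eq:active}). For every $\epsilon>0$ and every sufficiently large integer $r$ there is $m_0$ such that every efficient description on an interval $A$ with $|A|\ge m_0$ satisfies
\[
u(A)\ge H(\fl{\iota_A/r}\mid U)+(1-\epsilon)\ln r.
\]
\end{theorem}

\begin{theorem}\label{thm:entropy}
Assume (\ref{eq:active}). Then $u(A)\ge(\frac12-o(1))\ln|A|$ as $|A|\to\infty$, uniformly over efficient descriptions.
\end{theorem}

\begin{proof}
Fix $\epsilon$, take $r=2^s$ large, and put $N=r^2$ and $k=2N$. The constants $C$ below do not depend on $r$ or $\epsilon$.

For an interval $A'\subseteq A$, condition on $X_{A\setminus A'}$. Theorem~\ref{thm:cut} and (F2) then give $u(A)\ge u(A')-C$. We may therefore assume that $|A|=k^J$.

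In a cell $V$, let the $W_i$ in (\ref{eq:windows}) be whole children. Put $T_i=S_i+\zeta_i$, where the $\zeta_i$ are independent and uniform on $[-\frac12,\frac12]$. Given $T_i$, the integer $\fl{S_i}$ has at most two values. By (\ref{eq:Si}), (F2) and Theorem~\ref{thm:cut}, the differential entropy satisfies
\[
h(T_i\mid\G)=I(S_i;T_i\mid\G)\ge H(\fl{S_i}\mid\G)-\ln2\ge u(W_i)-C.
\]
Apply (F5) to $T=\sum_iT_i$, conditionally on $\G$, and use (\ref{eq:tc}):
\[
h(T\mid\G)\ge\frac1N\sum_iu(W_i)+\ln r-C-2s\,\eta(V).
\]
On the other hand, $\E|T-\iota_V+\iota_B|\le r+\eta(V)+4$ by (\ref{eq:Sigma}). Hence (F2) gives
\[
h(T\mid\G)\le\ln r+H(\fl{T/r}\mid\G)\le\ln r+H(\fl{\iota_V/r}\mid U)+C+\eta(V).
\]
Combine these two inequalities with Theorem~\ref{thm:digits}. Average over the odd and even children, and then over the cells. For $k^j\ge m_0$, the mean $\bar u_j$ of $u$ at level $j$ satisfies
\[
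\bar u_j\ge\bar u_{j-1}+(1-\epsilon)\ln r-C-(2s+1)\bar\eta_j.
\]
By Theorem~\ref{thm:decouple}, the sum of the last terms is bounded independently of $J$. Thus
\[
\liminf_{|A|\to\infty}\frac{u(A)}{\ln|A|}\ge\frac{(1-\epsilon)\ln r-C}{\ln(2r^2)}.
\]
Let $r\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{The Bound for Quantizers}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\lambda=1/|D'(R)|$, so that $F(\lambda)=R+\lambda D(R)$. Since $D$ is convex and is not affine on $[0,R]$, (\ref{eq:active}) holds. Let $U$ be the index chosen by an optimal quantizer. Its residue satisfies
\[
\Delta:=\Delta([1,n])\le\lambda n\big(D_n(R)-D(R)\big).
\]
We may assume that $\Delta\le\ln n$. Divide $[1,n]$ into $\lceil\ln n\rceil$ nearly equal intervals. By (\ref{eq:cut}), one of them, say $A$, has residue at most $I_0+1$. The description on $A$ is then efficient, so $u(A)\ge(\frac12-o(1))\ln n$.

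Because $U$ is a function of the source block, $\iota_{[1,n]}=-\ln P(U)$. By (\ref{eq:add}), $\iota_A$ is therefore within $\Delta+4I_0+4$ in mean of a function of $(U,X_{A^c})$. Using (F2),
\[
u(A)\le I(X_A;X_{A^c}\mid U)+H(\fl{\iota_A}\mid U,X_{A^c})\le\Delta+\ln(1+\Delta)+C.
\]
Hence $\Delta\ge(\frac12-o(1))\ln n$.
\end{proof}

\emph{Remark 1:} The proof uses only $H(U)\le nR$, so it also covers entropy-coded quantizers. For those, a restriction such as $R>R_0$ is needed even without memory: the coefficient can be smaller than $\frac12$ when an optimal channel has uninformative outputs~\cite{Fan}.

\section{An Upper Bound on Quantization Distortion}\label{sec:upper}
We now assume (B). Constants $C$ depend only on the source and $d$. It suffices to treat large $n$. The slope $\lambda$ ranges over $[0,n]$, and primes on functions denote derivatives in $\lambda$.

The rate needed for distortion $t$ is $\sup_\lambda(F(\lambda)-\lambda t)=\int_0^\infty(F'-t)_+\,d\lambda$. Integrating over $t$ gives
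\begin{equation}\label{eq:area}
\int_0^\infty D(R)\,dR=\frac12\int_0^\infty F'(\lambda)^2\,d\lambda.
\end{equation}
We will bound the area under $D_n$ by a similar integral for a Lagrangian that depends on the source block.

\subsection{Reproduction Measures Indexed by the Slope}
The optimizers $q_{m,\lambda}$ may depend irregularly on $\lambda$ and $m$. We replace them by a regular family at a bounded cost. For $m\ge2$ put $m_-=\fl{m/2}$ and $m_+=m-m_-$.

\begin{theorem}\label{thm:family}
For $1\le m\le n$ and $\lambda\in[0,n]$ there are measures $Q_{m,\lambda}$ on $\Y^m$, of mass at most one, such that $\Psi_m(\lambda,x)=\Phi[Q_{m,\lambda}](\lambda,x)$ has the following properties.
\begin{enumerate}
\item For each $x$, the function $\Psi_m+mF$ is concave in $\lambda$, with derivative in $[0,2m\dm]$.
\item $0\le\E\,\Psi_m(\lambda,X_1^m)-mF(\lambda)\le C$.
\item For $m\ge2$ and all $\lambda,x$, we have $\Psi_m(\lambda,x)\le\Psi_{m_-}(\lambda,x_1^{m_-})+\Psi_{m_+}(\lambda,x_{m_-+1}^m)+\ln2$.
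\end{enumerate}
\end{theorem}

\begin{proof}
Fix $m$. For $\mu\in[0,n]$, let $I_\mu$ and $t_\mu$ be the information and the mean distortion of the chosen minimizer for $F_m(\mu)$. Put $L_\mu(\lambda)=I_\mu+\lambda t_\mu$ and $\delta_\mu=L_\mu-F_m$. The function $\delta_\mu$ is nonnegative and convex, and it vanishes at $\mu$. If $\nu$ lies between $\mu$ and $\lambda$, then
\begin{equation}\label{eq:three}
\delta_\mu(\lambda)\ge\delta_\mu(\nu)+\delta_\nu(\lambda).
\end{equation}
Indeed, $\delta_\mu-\delta_\nu$ is affine, is nonpositive at $\mu$, and equals $\delta_\mu(\nu)\ge0$ at $\nu$.

The relatively open intervals $\{\delta_\mu<1\}$ cover $[0,n]$. Take a minimal finite subcover $J_1,J_2,\dots$, ordered from left to right, with parameters $\mu_i\in J_i$. Minimality implies that $J_i$ and $J_j$ are disjoint when $|i-j|\ge2$. Applying (\ref{eq:three}) along every second parameter gives $\delta_{\mu_i}(\lambda)\ge\fl{|i-j|/2}$ for $\lambda\in J_j$. Therefore $\sum_ie^{-\delta_{\mu_i}(\lambda)}<7$, and
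\[
Q^0_{m,\lambda}=\frac17\sum_ie^{mF(\lambda)-L_{\mu_i}(\lambda)}q_{m,\mu_i}
\]
has mass at most one. Jensen's inequality gives $\E\,\Phi[q_{m,\mu_j}](\lambda,X_1^m)\le L_{\mu_j}(\lambda)$. For $\lambda\in J_j$ it follows that
\[
\E\,\Phi[Q^0_{m,\lambda}](\lambda,X_1^m)\le\ln7+2L_{\mu_j}(\lambda)-mF(\lambda)\le mF(\lambda)+\ln7+2(I_0+1).
\]

Now set $Q_{1,\lambda}=Q^0_{1,\lambda}$ and
\[
Q_{m,\lambda}=\tfrac12Q^0_{m,\lambda}+\tfrac12\,Q_{m_-,\lambda}\otimes Q_{m_+,\lambda}.
\]
The second term gives property 3. The first term gives the upper bound in property 2, and the lower bound follows from (\ref{eq:kkt2}) and (\ref{eq:F}). By induction, $e^{-mF(\lambda)}Q_{m,\lambda}(y)$ is a nonnegative combination of functions $e^{-\lambda t}$ with $0\le t\le m\dm$. So $e^{-\Psi_m-mF}$ is such a combination with $0\le t\le2m\dm$. This proves property 1.
\end{proof}

\subsection{The Area of the Random Lagrangian}
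\begin{theorem}\label{thm:energy}
The functions in Theorem~\ref{thm:family} satisfy
\[
\E\int_0^n\Psi_n'(\lambda,X_1^n)^2\,d\lambda\le n^2\int_0^nF'(\lambda)^2\,d\lambda+Cn\ln n.
\]
\end{theorem}

\begin{proof}
Put $G_m=\Psi_m-mF$ and $e_m=\E\int_0^n(G_m')^2\,d\lambda$.

We first show that, uniformly in $m$, $\lambda$ and $z$,
\begin{equation}\label{eq:state}
\big|\E[G_m(\lambda,X_1^m)\mid Z_0=z]\big|\le C.
\end{equation}
Choose $k$ so that any two rows of the $k$-step transition matrix are within $\frac12$ in total variation. By (\ref{eq:F}), (\ref{eq:kkt2}) and (F1), for $m>k$,
\[
\E\big|\Phi_{m,\lambda}(X_1^m)-\Phi_{k,\lambda}(X_1^k)-\Phi_{m-k,\lambda}(X_{k+1}^m)\big|\le I_0+2.
\]
Let $a_m$ be the oscillation over $z$ of $\E[\Phi_{m,\lambda}(X_1^m)\mid Z_0=z]$. Since $\Phi_{m,\lambda}\ge0$ and $F_m\le m\ell$, we have $a_m\le\psi k\ell$ for $m\le k$. For $m>k$,
\[
a_m\le\tfrac12a_{m-k}+\psi k\ell+2\psi(I_0+2).
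\]
Thus $a_m\le C$. Also $\E|\Psi_m-\Phi_{m,\lambda}|\le C$ by property 2, (\ref{eq:kkt2}) and (F1). Together with (\ref{eq:F}), this proves (\ref{eq:state}).

We will use the following integration by parts. If $K$ is concave on $[0,n]$ and $0\le K'\le\kappa$, then $K'(\lambda)=\sigma_K((\lambda,n])$ almost everywhere, for a positive measure $\sigma_K$ of mass at most $\kappa$. For Lipschitz $f$, Fubini's theorem gives
\begin{equation}\label{eq:parts}
\int_0^nf'K'\,d\lambda=\int\big(f(\lambda)-f(0)\big)\,\sigma_K(d\lambda).
\end{equation}
Since $G_m=(\Psi_m+mF)-2mF$, it follows that
\begin{equation}\label{eq:parts2}
\Big|\int_0^nf'G_m'\,d\lambda\Big|\le8m\dm\sup|f|.
\end{equation}

Write $G_-=G_{m_-}(\cdot,X_1^{m_-})$, $G_+=G_{m_+}(\cdot,X_{m_-+1}^m)$ and $g=G_m-G_--G_+$. Then
\[
e_m=e_{m_-}+e_{m_+}+2\,\E\int_0^nG_-'G_+'\,d\lambda+\E\int_0^ng'\,(G_m+G_-+G_+)'\,d\lambda.
\]
Given $Z_{m_-}$, the functions $G_-$ and $G_+$ are independent. In the third term we may therefore replace $G_+$ by its conditional mean. By (\ref{eq:state}) and (\ref{eq:parts2}), this term is at most $Cm$.

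For the fourth term, write $G_m+G_-+G_+=K-4mF$, where $K$ is concave and $0\le K'\le4m\dm$. Property 3 gives $g\le\ln2$ everywhere. With property 2, this gives $\E|g(\lambda)|\le C$ for each $\lambda$. By (\ref{eq:parts}),
\[
\int_0^ng'(K-4mF)'\,d\lambda\le4m\dm\big(\ln2+|g(0)|\big)+4m\int|g(\lambda)-g(0)|\,\sigma_F(d\lambda).
\]
Here the one-sided bound on $g$ handles the random measure $\sigma_K$. The measure $\sigma_F$ is not random, so the right side has mean at most $Cm$.

We have shown that $e_m\le e_{m_-}+e_{m_+}+Cm$. Since $\Psi_1\ge0$ has bounded mean and $\X$ is finite, $G_1$ is bounded on the letters of positive probability. Hence $e_1\le C$ by (\ref{eq:parts2}), and $e_n\le Cn\ln n$.

Finally, expand $(\Psi_n')^2=(nF'+G_n')^2$. The cross term $2n\int_0^n(\E G_n)'F'\,d\lambda$ is at most $Cn$ by (\ref{eq:parts}) and property 2.
\end{proof}

\subsection{Reaching a Prescribed Rate by Splicing}
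A Lagrangian controls only the convex envelope of the trade-off available for a source block. A fixed-rate code needs a specified point on that envelope. Define
\[
\rho(x,t)=\int_0^n\big(\Psi_n'(\lambda,x)-t\big)_+\,d\lambda.
\]

\begin{theorem}\label{thm:splice}
There are a distribution $Q^*$ on $\Y^n$ and a set $\mathcal T\subseteq\X^n$ of probability at least $1-Cn^{-2}$ such that, for all $x\in\mathcal T$ and $t\ge0$,
\[
-\ln Q^*\{y:d(x,y)\le t+C\}\le\rho(x,t)+C\ln n.
\]
\end{theorem}

\begin{proof}
Let $\Lambda=\{0,1/n,2/n,\dots,n\}$. Let $Q$ be the equal mixture of the following three distributions:
\begin{itemize}
\item the uniform distribution on $\Y^n$;
\item the average over $\lambda\in\Lambda$ of the normalized measures $Q_{n,\lambda}$;
\item the average over $\lambda\in\Lambda$ and $0\le j\le n$ of $q_{j,\lambda}\otimes q_{n-j,\lambda}$.
\end{itemize}
Let $Q^*$ be the average over $0\le j\le n$ of the product of the marginals of $Q$ on $[1,j]$ and $[j+1,n]$.

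For a given $x$, write $\phi(\lambda)=\Phi[Q](\lambda,x)$. Let $d_j^-(y)$ and $d_j^+(y)$ be the distortions on $[1,j]$ and $[j+1,n]$. Put $\Phi^-_{j,\lambda}=\Phi_{j,\lambda}(x_1^j)$ and $\Phi^+_{j,\lambda}=\Phi_{n-j,\lambda}(x_{j+1}^n)$. Empty blocks contribute zero. The three components of $Q$ give
\begin{equation}\label{eq:phi}
\phi(\lambda)\le n\ell+\ln3,\qquad
\phi(\lambda)\le\Psi_n(\lambda,x)+C\ln n,\qquad
\phi(\lambda)\le\Phi^-_{j,\lambda}+\Phi^+_{j,\lambda}+C\ln n
\end{equation}
for $\lambda\in\Lambda$. The second bound extends to $[0,n]$, because $\phi$ and $\Psi_n$ are $2n\dm$-Lipschitz.

\emph{Regular words.} Define $a_j^\pm(y)=Q\{y':d_j^\pm(y')\le d_j^\pm(y)\}$. If positive masses $p_i$ have partial sums $c_i$, then $p_i/c_i\le\ln(c_i/c_{i-1})$ for $i\ge2$. Ordering the words by distortion therefore gives
\[
\sum_y\frac{Q(y)}{a_j^\pm(y)}\le1+\ln\frac1{\min_yQ(y)}\le Cn.
\]
Put $P_\lambda(y)=Q(y)e^{\phi(\lambda)-\lambda d(x,y)}$ and
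\[
\Gamma_\lambda(y)=e^{-\phi(\lambda)}\sum_{j=0}^n\left(\frac{e^{\lambda d_j^-(y)+\Phi^+_{j,\lambda}}}{a_j^-(y)}+\frac{e^{\lambda d_j^+(y)+\Phi^-_{j,\lambda}}}{a_j^+(y)}\right).
\]
The first term for a given $j$ contributes $\sum_yQ(y)e^{\Phi^+_{j,\lambda}-\lambda d_j^+(y)}/a_j^-(y)$ to the $P_\lambda$-mean of $\Gamma_\lambda$. The exponential depends only on the suffix of $x$, and the denominator only on its prefix. By (\ref{eq:psi}) and (\ref{eq:kkt}), the source expectation of this sum is at most $Cn$. The second term is symmetric.

Let $\mathcal T$ be the set of $x$ for which $\sum_{\lambda\in\Lambda}\sum_yP_\lambda(y)\Gamma_\lambda(y)\le n^6$. This sum has mean at most $Cn^4$, so $\mathcal T$ has the stated probability.

Fix $x\in\mathcal T$ and $\mu\in\Lambda$. Call $y$ \emph{$\mu$-regular} if $\Gamma_\mu(y)\le n^9$. The other words have $P_\mu$-probability at most $n^{-3}$. For two $\mu$-regular words $y,y'$, let $t_j=d_j^-(y)+d_j^+(y')$. The last bound in (\ref{eq:phi}) gives, for every $j$,
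\begin{align}
-\ln Q^*\{d(x,\cdot)\le t_j\}&\le\ln(n+1)-\ln a_j^-(y)-\ln a_j^+(y')\notag\\
&\le2\phi(\mu)-\Phi^-_{j,\mu}-\Phi^+_{j,\mu}-\mu t_j+C\ln n\notag\\
&\le\phi(\mu)-\mu t_j+C\ln n.\label{eq:spliced}
\end{align}

\emph{Choice of the splice.} Given $t\ge0$, let $\lambda$ maximize $\phi(\lambda)-\lambda t$ on $[0,n]$. Let $\bar t=\phi'(\lambda)$ be the mean distortion under $P_\lambda$. At an interior maximizer $\bar t=t$, and at $\lambda=0$ we have $\bar t\le t$. At $\lambda=n$, concavity and (\ref{eq:phi}) give $t\le\bar t\le\phi(n)/n\le C$. In every case,
\begin{equation}\label{eq:tbar}
\bar t\le t+C,\qquad\lambda\bar t\ge\lambda t.
\end{equation}

Choose $\mu\in\Lambda$ within $1/n$ of $\lambda$, so that $P_\lambda\le e^{\dm}P_\mu$. Distortions lie in $[0,n\dm]$. Hence each of the events $\{d\ge\bar t-1/n\}$ and $\{d\le\bar t+1\}$ has $P_\lambda$-probability at least $1/(n^2\dm+1)$. For large $n$, the first event contains a $\mu$-regular word $y$ and the second contains a $\mu$-regular word $y'$.

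The numbers $t_j$ move from $d(x,y')$ to $d(x,y)$ in steps of at most $\dm$. So some $j$ satisfies $\bar t-1/n\le t_j\le\bar t+1+\dm$. By (\ref{eq:spliced}), (\ref{eq:tbar}), $\lambda\le n$ and (\ref{eq:phi}),
\[
-\ln Q^*\{d(x,\cdot)\le t+C\}\le\phi(\lambda)-\lambda t+C\ln n\le\Psi_n(\lambda,x)-\lambda t+C\ln n.
\]
Finally, $\Psi_n(\lambda,x)-\lambda t\le\Psi_n(0,x)+\rho(x,t)$. The number $\Psi_n(0,x)$ does not depend on $x$, and is at most $C$ by property 2.
\end{proof}

\subsection{The Bound for Random Codebooks}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Draw $\fl{e^{nR}}\ge e^{nR}/2$ codewords independently from $Q^*$. Let $x\in\mathcal T$. If $nR\ge\rho(x,t)+C_1\ln n$, with $C_1$ a large enough constant, then Theorem~\ref{thm:splice} shows that all codewords have distortion above $t+C$ with probability at most $e^{-n}$. Integrating this tail bound, and using the bound $n\dm$ outside $\mathcal T$, gives
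\[
nD_n(R)\le C+\E\int_0^{n\dm}\mathbf 1\{nR<\rho(X_1^n,t)+C_1\ln n\}\,dt.
\]
Integrate over $nR\in[0,n\ell]$, and note that $\int_0^\infty\rho(x,t)\,dt\le\frac12\int_0^n(\Psi_n')^2\,d\lambda$. By Theorem~\ref{thm:energy} and (\ref{eq:area}),
\[
n^2\int_0^\infty D_n(R)\,dR\le\frac12\,\E\int_0^n(\Psi_n')^2\,d\lambda+Cn\ln n\le n^2\int_0^\infty D(R)\,dR+Cn\ln n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{thm:lower} and Fatou's lemma give the lower bound $\frac12\int_{R_0}^{R_1}|D'|\,dR=D(R_0)/2$. We must show that $R_0<R_1$.

Suppose that $R_0=R_1$, and put $\lambda=R_1/D(0)$, so that $F(\lambda)=R_1>0$. Letting $\mu\to\infty$ in $F_n(\mu)\le nR_1+I_0$ gives, by compactness, a description with zero distortion and residue at most $I_0$. Take $n=Nw$ and divide the block into intervals $W_i$ of length $w$. Apply Theorem~\ref{thm:redraw}, where $\mathcal F_i$ is the event of positive distortion on $W_i$ and $\alpha=1/N$. For fixed $w$, the probability $\beta$ that the redrawn interval has positive distortion tends to zero as $N\to\infty$.

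Given $\tau$, the redrawn interval depends on $U$ only through the rest of the source block. Its mutual information with $U$ is thus at most $2I_0$. By (\ref{eq:F}), $wR_1\le2I_0+\lambda\beta w\dm$. Letting $N\to\infty$ and then $w\to\infty$ gives a contradiction.

Now put $b_n(R)=n(D_n(R)-D(R))$. By Theorem~\ref{thm:upper} and Fatou's lemma, $\liminf b_n(R)/\ln n$ is finite almost everywhere. Theorem~\ref{thm:upper} also shows that $\sum_{j\ge0}b_{2^j}(R)/(j+1)^{2+\epsilon}$ is integrable, and hence finite almost everywhere. Product codebooks give $b_{m+n}\le b_m+b_n$. The binary expansion of $n$ then gives
\[
b_n(R)\le\sum_{j\le\log_2n}b_{2^j}(R)=O\big((\ln n)^{2+\epsilon}\big).
\]
Apply this to a sequence $\epsilon\downarrow0$.
\end{proof}

\section{Binary Symmetric Markov Sources}\label{sec:binary}
Consider the binary Markov chain that changes state with probability $\theta\in(0,\frac12)$, under Hamming distortion. Let $h_b$ be the binary entropy function. Gray~\cite{Gray} showed that the rate-distortion function equals $h_b(\theta)-h_b(D)$ for
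\[
D\le D_c=\tfrac12\Big(1-\sqrt{1-\theta^2/(1-\theta)^2}\Big).
\]
No closed form is known above $D_c$. We check that $R_0=0$ without using one.

Restrict a block to the positions in one residue class modulo $k$. The chain rule and Fano's inequality, averaged over the $k$ classes, give
\[
kR\ge\ln2-h_b(D(R))-I(X_0;X_k).
\]
Letting $R\to0$ and then $k\to\infty$ shows that $D(0)=\frac12$. The uniform reproduction distribution gives
\[
F(\lambda)\le-\ln\frac{1+e^{-\lambda}}2<\frac\lambda2\qquad(\lambda>0).
\]
An initial straight segment of slope $-1/\lambda$ would force $F(\lambda)=\lambda/2$. Hence $R_0=0$.

Theorem~\ref{thm:lower} therefore applies at every rate $0<R<h_b(\theta)$, on both sides of $D_c$. Corollary~\ref{cor} gives
\[
(1-o(1))\frac{\ln n}{4n}\le\mathcal A_n\le C(\theta)\frac{\ln n}{n}.
\]
In particular, $D_n(R)-D(R)=n^{-1+o(1)}$ at almost every rate in $(0,h_b(\theta))$.

\section{Conclusions}\label{sec:end}
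For the finite-alphabet hidden Markov sources in class (B) with nonconstant $D$, the fixed-rate distortion gap, integrated over the rate, has order $(\ln n)/n$. For the larger class (A), the memoryless expression (\ref{eq:zyw}) is a lower bound at every rate in $(R_0,R_1)$.

We have not proved that (\ref{eq:zyw}) holds with equality for sources with memory. Two steps of the upper bound lose a multiple of $\ln n$: the fluctuation estimate in Theorem~\ref{thm:energy} and the splice in Theorem~\ref{thm:splice}. We also do not know whether a bound of order $(\ln n)/n$ holds at every individual rate in $(0,R_1)$.

\section{Appendix: Background Inequalities}\label{sec:facts}
\emph{(F1) Log-likelihood ratios.} If $\E e^{-\xi}\le1$, then $\E\xi_-\le1$ and $\E|\xi|\le\E\xi+2$. This follows from $\xi_-\le e^{-\xi}$.

\emph{(F2) Rounding.} If $g$ is a function of $\G$ and $\E|\xi-\xi'-g|\le a$, then
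\[
\big|H(\fl\xi\mid\G)-H(\fl{\xi'}\mid\G)\big|\le\ln(1+a)+3.
\]
Indeed, the integer $\fl\xi-\fl{\xi'}-\fl g$ has mean absolute value at most $a+2$. Comparison with a geometric law bounds its entropy by $\ln2+1+\ln(a+3)$.

\emph{(F3) Continuity.} Suppose that two laws of $(\xi,\G)$ are within $\epsilon$ in total variation, and that under each law $\xi$ has at most $r$ values given $\G$. Then the two values of $H(\xi\mid\G)$ differ by at most $\epsilon\ln r+\ln2$. To see this, couple the laws maximally and condition on whether the two pairs agree.

\emph{(F4) The Littlewood--Offord bound}~\cite{Erdos}. Let each of $m$ independent variables be uniform on two points at distance at least one. Their sum lies in any half-open unit interval with probability at most $2^{-m}\binom m{\fl{m/2}}\le m^{-1/2}$.

\emph{(F5) Entropy of a dependent sum.} Let $N=2^b$ with $b\ge2$, and let $T_1,\dots,T_N$ have a bounded, compactly supported joint density. Then
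\[
h\Big(\sum_iT_i\Big)\ge\frac1N\sum_ih(T_i)+\frac12\ln N-\frac12-b\,\TC(T_1,\dots,T_N).
\]
A sharp two-variable inequality of this kind is given in~\cite{AC}. We derive the form above from Young's inequality, following the idea of~\cite{Lieb}. For probability densities $f_i$ and exponents $c_i\in(0,1)$ with $c_1+c_2+c_3=2$, the sharp Young inequality~\cite{Beckner,BL} states that
\[
\iint f_1(x)^{c_1}f_2(y)^{c_2}f_3(x+y)^{c_3}\,dx\,dy\le\prod_{i=1}^3\left(\frac{(1-c_i)^{1-c_i}}{c_i^{c_i}}\right)^{1/2}.
\]
Take $c_1=c_2=1-\gamma/2$ and $c_3=\gamma$. The logarithm of the right side is
\[
-\frac\gamma2\ln2-\Big(1-\frac\gamma2\Big)\ln\Big(1-\frac\gamma2\Big)+\frac{1-\gamma}2\ln(1-\gamma)\le-\frac\gamma2\ln2+\frac{\gamma^2}2.
\]
Let $f_1,f_2,f_3$ be the densities of $T$, $T'$ and $T+T'$. Jensen's inequality under the joint law gives
\[
h(T+T')\ge\frac{h(T)+h(T')}2+\frac{\ln2}2-\frac\gamma2-\frac{I(T;T')}\gamma.
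\]
Apply this with $\gamma=1/b$ along a binary tree of depth $b$. By data processing and the chain rule, the mutual informations at all the nodes sum to at most $\TC(T_1,\dots,T_N)$. This proves (F5).

\section{Appendix: Proof of Theorem~\ref{thm:digits}}\label{sec:digits}
We prove the theorem with $15\epsilon$ in place of $\epsilon$, for $0<\epsilon<1/15$.

\subsection{Long Intervals Carry Information}
We first show that $\Phi_{w,\mu}(X_1^w)/w\to F(\mu)$ in $L^1$ for each $\mu$. Fix $m$. Apply (\ref{eq:kkt2}) to a product of copies of $q_{m,\mu}$, with fixed letters in the leftover positions. Averaging over the $m$ possible offsets gives
\[
\Phi_{w,\mu}(X_1^w)\le\frac1m\sum_{t=0}^{w-m}\Phi_{m,\mu}(X_{t+1}^{t+m})+2m\mu\dm+\xi,\qquad\E\xi_+\le1.
\]
The ergodic theorem, followed by $m\to\infty$, gives $\E(\Phi_{w,\mu}/w-F(\mu))_+\to0$. Since $\E\Phi_{w,\mu}\ge wF(\mu)$, convergence in $L^1$ follows.

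We have $F(\mu)/\mu\to D(0)$ as $\mu\downarrow0$. By (\ref{eq:active}), there is $\vartheta\in(0,1)$ with $F(\vartheta\lambda)>\vartheta F(\lambda)$. For an interval $W$ of length $w$ put
\[
\xi_\mu=\iota_W+\mu\,d(X_W,Y_W)-\Phi_{w,\mu}(X_W).
\]
By (\ref{eq:kkt}), $\E e^{-\xi_\mu}\le1$. Also $\E\xi_\lambda\le\Delta(W)\le C$. Now
\[
(1-\vartheta)\iota_W=\xi_{\vartheta\lambda}-\vartheta\xi_\lambda+\Phi_{w,\vartheta\lambda}(X_W)-\vartheta\,\Phi_{w,\lambda}(X_W).
\]
By (F1) and the convergence above, $\iota_W\to\infty$ in probability as $w\to\infty$, uniformly over efficient descriptions. By (\ref{eq:Si}), the same holds for the variables $S_i$, uniformly in $N$.

\subsection{Most Intervals Have Two Separated Values}
Put $a=\ln(1/\epsilon)$. Choose $w$ so that $\Pb(S_i<a+1)\le\epsilon$ whenever $|W_i|=w$. Next choose $\delta>0$ small and $N=r^2$ large, so that $\alpha=1/N+\delta|\X|^w$ satisfies
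\begin{equation}\label{eq:choice}
\alpha\le\epsilon,\qquad 3I_0+1+\lambda\dm w+\ln2\le\epsilon\ln(1/\alpha).
\end{equation}
The number $\delta$ stays fixed as $r$ grows.

If $A$ is long enough, Theorem~\ref{thm:decouple} with $k=2N$ gives a cell $V\subseteq A$ with $\eta(V)\le2\epsilon^2$ and with children of length at least $w$. Use (\ref{eq:windows}) with intervals $W_i$ of length $w$.

Given $\G$, call $i$ \emph{split} if there are $v,v'\in\X^w$ with
\[
\mu_i(v)\ge\delta,\qquad\mu_i(v')\ge\delta,\qquad1\le s_i(v)-s_i(v')\le b:=2\ln(1/\delta).
\]
Redraw a random interval $W_\tau$ inside $V$ as in Theorem~\ref{thm:redraw}, and take $v=X_{W_\tau}$ and $v'=X'_{W_\tau}$. We bound the probabilities of the ways in which this pair can fail.
\begin{itemize}
\item The event $s_\tau(v)<a+1$ has probability at most $\epsilon$.
\item Each of the events $\mu_\tau(v)<\delta$ and $\pi_\tau(v)<\delta$ has probability at most $\delta|\X|^w\le\epsilon$.
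\item The event $\mu_\tau(v')<\delta$ has probability at most $\epsilon$. Apply Theorem~\ref{thm:redraw} with $\mathcal F_i=\{\mu_i(x_{W_i})<\delta\}$. Redrawing $W_\tau$ does not affect $\mathcal F_i$ for $i\ne\tau$, so the value of $\alpha$ in (\ref{eq:choice}) is admissible.
\item The event $s_\tau(v')>a$ has probability at most $2\epsilon$. If $v'$ were drawn from $\pi_\tau$, this probability would be at most $e^{-a}=\epsilon$. The actual kernel has mean divergence from $\pi_\tau$ at most $\eta(V)$, by (\ref{eq:tc}). Pinsker's inequality adds at most $\epsilon$.
\end{itemize}
Outside these events, $a+1\le s_\tau(v)\le\ln(1/\delta)$ and $\ln\delta\le s_\tau(v')\le a$, so $\tau$ is split. The expected fraction of indices that are not split is therefore at most $6\epsilon$. With probability at least $1-12\epsilon$, at least $N/2$ indices are split.

\subsection{Entropy of the Last Digit}
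Suppose first that, given $\G$, the $X_{W_i}$ are drawn independently from the $\mu_i$. For each split $i$, write $\mu_i$ as a mixture that gives weight $2\delta$ to the uniform law on $\{v,v'\}$. Let $\Omega$ record $\G$, the indices that use this component, and the values at all other indices. For large $N$, at least $\delta N/2$ indices use this component with probability at least $1-13\epsilon$.

Given $\Omega$, the sum $\Sigma$ is a constant plus at most $N=r^2$ independent fair two-valued terms, with gaps in $[1,b]$. Hence (F4) and (F2) give
\[
H(\fl\Sigma\mid\Omega)\ge\frac{1-13\epsilon}2\ln\frac{\delta N}2,\qquad H(\fl{\Sigma/r}\mid\Omega)\le\ln(1+b)+3.
\]
The integer $\fl{\Sigma/r}$ is a function of $\fl\Sigma$, and it leaves $r$ possible values for $\fl\Sigma$. Thus, under the product law,
\[
H\big(\fl\Sigma\,\big|\,\fl{\Sigma/r},\G\big)\ge(1-13\epsilon)\ln r-C_\delta,
\]
where $C_\delta$ does not depend on $r$. By (\ref{eq:tc}) and Pinsker's inequality, the true law is within $\epsilon$ of the product law. By (F3), under the true law,
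\begin{equation}\label{eq:lastdigit}
H(\fl\Sigma\mid\G)-H(\fl{\Sigma/r}\mid\G)\ge(1-14\epsilon)\ln r-C_\delta-\ln2.
\end{equation}

It remains to pass from $V$ to $A$. Let $\G'=(\G,X_{A\setminus V})$. By (\ref{eq:add}) and (\ref{eq:Sigma}), $\iota_A-\Sigma$ is within $C$ in mean of a function of $\G'$. Also $I(X_V;X_{A\setminus V}\mid\G)\le I(X_V;X_{A\setminus V}\mid U)\le C$. Conditioning reduces the entropy of $\fl{\iota_A}$ given $\fl{\iota_A/r}$. Using this and (F2),
\begin{align*}
u(A)-H(\fl{\iota_A/r}\mid U)&\ge H(\fl{\iota_A}\mid\G')-H(\fl{\iota_A/r}\mid\G')\\
&\ge H(\fl\Sigma\mid\G')-H(\fl{\Sigma/r}\mid\G')-C\\
&\ge H(\fl\Sigma\mid\G)-H(\fl{\Sigma/r}\mid\G)-C.
\end{align*}
By (\ref{eq:lastdigit}), this is at least $(1-15\epsilon)\ln r$ for large $r$.\hfill$\Box$

\end{document}
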